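# A short proof of the minimax rate for variance estimation under boundedness

Claude

*Autonomous unpublished manuscript*

## Abstract

Kotekal (2024) proved that the noise variance in the normal means model with bounded means has minimax squared error of order $(\log\log n/\log n)^2$. This article gives a short, self-contained proof. The upper bound uses the first point at which one empirical Hermite polynomial falls to the level $2$, and its analysis amounts to two binomial expansions. The lower bound uses one tridiagonal matrix and Taylor's theorem. Both bounds are explicit and hold for every sample size.

## 1 Introduction

Suppose we observe independent random variables

$$X_j\sim N(\mu_j,\sigma^2),\qquad 1\le j\le n, \tag{1}$$

with unknown deterministic means and an unknown noise level. Each mean is observed only once, so some restriction is needed to separate the spread of the means from the noise. For a fixed $L>0$, we work on the parameter space

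$$\Theta(L):=\{(\mu,\sigma)\in\mathbb R^n\times(0,L]:\ \|\mu\|_\infty\le1\}. \tag{2}$$

Kotekal [4] determined the minimax rate for estimating $\sigma^2$ over (2). The aim of this article is to prove that result with as little machinery as possible.

### 1.1 Related work

The closest work is [4], and we keep two of its ideas. The first is that a high even moment detects Gaussian noise left over after deconvolution [4, Proposition 2]. The second is the form of the lower bound, which compares pure noise with a bounded prior that has many Gaussian moments.

Hermite polynomials are the classical unbiased estimators of powers of a normal mean. For finite mixtures, Lindsay [5] deconvolves the moments at a trial variance and takes the first root of a Hankel determinant. Wu and Yang [10] analyze this procedure. Polynomial deconvolution and positivity are also used to compare the variances of finite mixtures in [7, Lemma A.2]. We use a first crossing as Lindsay does, but of a single moment.

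Two recent articles treat i.i.d. samples from general Gaussian location mixtures. Kim and Sen [3] search for the largest Gaussian component in a Kolmogorov–Smirnov neighborhood of the empirical distribution. For variances at least one and priors that include the compactly supported ones, they obtain error $O(\log\log n/\log n)$ with high probability. Nguyen, Le, Bariletto and Ho [8] study an unknown covariance through inverse bounds and density confidence sets. Both procedures optimize over mixing distributions, whereas ours involves one polynomial in one variable and applies directly to deterministic means.

The tools in our lower bound are classical. The matrix is the Jacobi matrix from which Golub and Welsch [2] compute Gauss–Hermite quadrature, so the prior is of the same kind as those in [4, 9]. We find its moments from the commutation relation for creation and annihilation operators (see [1, Section 2.1] for these operators). Comparing two laws by Taylor expanding a smooth test function goes back to Lindeberg [6].

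### 1.2 Main contribution

We give a new proof of the main result of [4]. For every $L>0$ and all $n\ge3$,

$$\inf_{\hat\sigma}\sup_{(\mu,\sigma)\in\Theta(L)}E_{\mu,\sigma}\left(|\hat\sigma^2-\sigma^2|^2\right)\asymp\left(\frac{\log\log n}{\log n}\right)^2. \tag{3}$$

Here and below, implicit constants depend only on $L$ unless stated otherwise. As in [4, Theorem 2], the lower bound holds in probability.

**Remark 1.** The upper bound in [4] converts moments to cumulants and back, and tracks the error through two layers of Bell polynomials. That analysis needs a lower bound on $\sigma$, so small variances are handled by a truncation and by concentration of Gaussian maxima. Our statistic is *linear* in the sample moments, which removes all of these steps. Using the fixed threshold $2$ also removes the monotonicity and inversion arguments of [4, Lemmas 1–3].

**Remark 2.** The lower bound in [4] imports the existence and subgaussianity of Gaussian quadrature, a bound on Hermite zeros, and a $\chi^2$ comparison theorem for mixtures. None of these is used here. One commutator identity supplies the prior, and a Taylor bound in total variation is already enough for the sharp rate.

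Sections 2 and 3 contain the entire proof of (3). Appendix A, which is not needed for (3), shows that the same argument covers the particular estimator of [4, Theorem 1].

## 2 A Hermite-based estimator

### 2.1 Gaussian moments and Hermite polynomials

Throughout, $r\ge2$ is an even integer, $Z$ and $Z'$ are independent standard normal variables independent of the data, and $\|Y\|_p:=(E|Y|^p)^{1/p}$. For $k\ge1$ we have $E(Z^{2k})=1\cdot3\cdots(2k-1)$, and therefore

$$(k/e)^k\le k!\le E(Z^{2k})\le k^k. \tag{4}$$

The last step is the AM–GM inequality. With $\mathrm i=\sqrt{-1}$, define the Hermite polynomial with variance parameter $v\ge0$ by

$$H_r(x,v):=E(x+\mathrm i\sqrt v\,Z)^r=\sum_{l\text{ even}}\binom rl(-v)^{l/2}E(Z^l)\,x^{r-l}. \tag{5}$$

Nothing about it beyond this definition is needed. Set

$$\hat F(v):=\frac1n\sum_{j=1}^nH_r(X_j,v),\qquad F(v):=E_{\mu,\sigma}\hat F(v).$$

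### 2.2 Locating the noise variance

In expectation, $H_r(\cdot,v)$ subtracts $v$ from the noise variance. The result is large if much more than $1/r$ of the variance remains.

**Proposition 1.** *If $(\mu,\sigma)\in\Theta(L)$, then $0\le F(\sigma^2)\le1$ and*

$$F(v)\ge\left(\frac{r(\sigma^2-v)}{2e}\right)^{r/2}\qquad\text{for }0\le v\le\sigma^2.$$

*Proof.* The variable $X_j+\mathrm i\sqrt vZ$ has the law of $Y_j+\sqrt v\,W$, where $Y_j\sim N(\mu_j,\sigma^2-v)$ is independent of $W:=Z'+\mathrm iZ$. The law of $W$ is invariant under rotations of $\mathbb C$, so $E(W^l)=0$ for all $l\ge1$. Hence

$$F(v)=\frac1n\sum_{j=1}^nE(Y_j^r)=\frac1n\sum_{j=1}^n\sum_{l\text{ even}}\binom rl(\sigma^2-v)^{l/2}E(Z^l)\,\mu_j^{r-l}. \tag{6}$$

In particular, $F(\sigma^2)=\frac1n\sum_j\mu_j^r\in[0,1]$. Since $r$ is even, every term in (6) is nonnegative. Keep the terms with $l=r$ and apply (4). □

### 2.3 Methodology

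Define the estimator

$$\hat\sigma^2:=\min\{v\in[0,L^2]:\ \hat F(v)\le2\}, \tag{7}$$

with $\hat\sigma^2:=L^2$ if the set is empty. The set is closed because $\hat F$ is a polynomial. The only stochastic quantity to control is

$$\Delta:=\max_{0\le v\le L^2}|\hat F(v)-F(v)|.$$

**Proposition 2.** *If $(\mu,\sigma)\in\Theta(L)$, then $\|\Delta\|_2\le(1+2L\sqrt r)^r/\sqrt n$.*

*Proof.* Let $\hat m_l:=\frac1n\sum_jX_j^l$. By (4), $\|X_j\|_{2r}\le1+L\sqrt r$. Independence then gives $\|\hat m_l-E\hat m_l\|_2\le(1+L\sqrt r)^l/\sqrt n$ for $0\le l\le r$. By (5), (4) and the triangle inequality,

$$\|\Delta\|_2\le\sum_{l=0}^r\binom rl(L\sqrt r)^l\,\|\hat m_{r-l}-E\hat m_{r-l}\|_2\le\frac{(1+2L\sqrt r)^r}{\sqrt n}.\qquad\square$$

**Theorem 1.** *For all $n\ge1$, $L>0$ and even $r\ge2$, the estimator (7) satisfies*

$$\sup_{(\mu,\sigma)\in\Theta(L)}E_{\mu,\sigma}\left(|\hat\sigma^2-\sigma^2|^2\right)\le\left(\frac{6e}r\right)^2+\frac{L^4(1+2L\sqrt r)^{2r}}n.$$

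*Proof.* Suppose $\Delta\le1$. Then $\hat F(\sigma^2)\le2$ by Proposition 1, so $\hat\sigma^2\le\sigma^2$ and $F(\hat\sigma^2)\le\hat F(\hat\sigma^2)+1\le3$. Proposition 1 now gives

$$0\le\sigma^2-\hat\sigma^2\le\frac{2e}r\,3^{2/r}\le\frac{6e}r.$$

On the event $\Delta>1$ the squared error is at most $L^4$. This event has probability at most $E(\Delta^2)$, which is bounded by Proposition 2. □

## 3 Lower bound

The same parameter $r$ governs the lower bound.

**Theorem 2.** *For all $n\ge1$, $L>0$ and even $r\ge2$,*

$$\inf_{\hat\sigma}\sup_{(\mu,\sigma)\in\Theta(L)}P_{\mu,\sigma}\left\{|\hat\sigma^2-\sigma^2|\ge\frac1{8r}\right\}\ge\frac12\left(1-n\left(\frac e{L\sqrt r}\right)^r\right).$$

We first construct the prior.

**Proposition 3.** *There is a random variable $U$ with $|U|\le2\sqrt r$ and $E(U^l)=E(Z^l)$ for $0\le l\le r$.*

*Proof.* Let $b_0,\dots,b_r$ be the standard basis of $\mathbb R^{r+1}$. Define $A$ by $Ab_0=0$ and $Ab_l=\sqrt l\,b_{l-1}$, and put $J:=A+A^\top$. Choose an orthonormal eigenbasis $(u_k)$ of $J$ with eigenvalues $(\lambda_k)$, and let $U$ have law $\sum_k\langle u_k,b_0\rangle^2\delta_{\lambda_k}$. Then

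$$|U|\le2\|A\|_{\mathrm{op}}=2\sqrt r,\qquad E(U^l)=\langle b_0,w_l\rangle,\quad\text{where }w_l:=J^lb_0.$$

For $l<r$ we have

$$(AJ-JA)b_l=(AA^\top-A^\top A)b_l=(l+1)b_l-lb_l=b_l.$$

Let $1\le l\le r$. Since $w_{l-1}\in\operatorname{span}(b_0,\dots,b_{l-1})$, this gives $Aw_l=JAw_{l-1}+w_{l-1}$. Induction from $Aw_0=0$ yields $Aw_l=l\,w_{l-1}$. Therefore

$$E(U^{l+1})=\langle b_0,Aw_l\rangle+\langle Ab_0,w_l\rangle=l\,E(U^{l-1}).$$

The moments of $Z$ satisfy the same recursion, with the same initial values $E(U^0)=1$ and $E(U)=0$. □

*Proof of Theorem 2.* We may assume $L\sqrt r\ge1$, since otherwise the claimed bound is negative. Put $s:=L/2$ and $\tau:=1/(2\sqrt r)\le s$. Let $P_0$ and $P_1$ be the laws of the data under

$$H_0:\ \mu=0,\ \sigma^2=s^2+\tau^2,\qquad\qquad H_1:\ \mu_j\text{ i.i.d. copies of }\tau U,\ \sigma^2=s^2.$$

Both hypotheses are supported on $\Theta(L)$. The observations are i.i.d. under each, distributed as $\tau Z+sZ'$ and $\tau U+sZ'$ respectively, with $U$ independent of $Z'$.

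Let $\varphi_t$ be the $N(0,t^2)$ density, so that $\int|\varphi_t'|=E|Z|/t\le1/t$. Write $\varphi_s$ as the $r$-fold convolution of $\varphi_{s/\sqrt r}$ and differentiate each factor once. This gives $\int|\varphi_s^{(r)}|\le(\sqrt r/s)^r$. Thus, for any Borel set $B$, the function $f(y):=\int_B\varphi_s(x-y)\,dx$ satisfies $|f^{(r)}|\le(\sqrt r/s)^r$.

By Proposition 3, the Taylor polynomial of $f$ at $0$ of degree $r-1$ has the same expectation at $\tau Z$ and at $\tau U$. Also $E(\tau U)^r=E(\tau Z)^r\le8^{-r/2}$ by (4). Bounding the two Taylor remainders and using $r!\ge(r/e)^r$, we get

$$|Ef(\tau Z)-Ef(\tau U)|\le\frac{2\cdot8^{-r/2}}{r!}\left(\frac{2\sqrt r}L\right)^r\le\left(\frac e{L\sqrt r}\right)^r.$$

The left side equals $|P_0\{X_1\in B\}-P_1\{X_1\in B\}|$. Total variation is subadditive over products, so $d_{\mathrm{TV}}(P_0,P_1)\le n\,(e/(L\sqrt r))^r$.

Given any estimator, let $\mathcal A:=\{\hat\sigma^2\le s^2+\tau^2/2\}$. Its error is at least $\tau^2/2=1/(8r)$ on $\mathcal A$ under $H_0$, and on $\mathcal A^c$ under $H_1$. The supremum in the theorem is therefore at least

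$$\tfrac12\left(P_0(\mathcal A)+P_1(\mathcal A^c)\right)\ge\tfrac12\left(1-d_{\mathrm{TV}}(P_0,P_1)\right).\qquad\square$$

*Proof of (3).* For a constant $a>0$, let $r$ be the least even integer with $r\ge a\log n/\log\log n$. Then $r^r=n^{a+o(1)}$, and $C^r=n^{o(1)}$ for each fixed $C>0$.

With $a=1/2$, the bound of Theorem 1 is $(6e/r)^2+n^{-1/2+o(1)}\lesssim r^{-2}$. With $a=3$, the bound of Theorem 2 is $\frac12-n^{-1/2+o(1)}$. For large $n$ this exceeds $1/4$, so the minimax risk is at least $1/(256r^2)$.

This proves (3) for $n\ge n_0(L)$. For the finitely many remaining $n$, the minimax risk is at most $L^4$, and Theorem 2 with one sufficiently large $r$ gives a positive lower bound. □

## A Relationship to the cumulant-based estimator

Regard $\hat F$ and $F$ as polynomials on all of $\mathbb R$. The expansion of $F$ in (6) is a polynomial identity, so Proposition 1 holds for every $v\le\sigma^2$.

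The statistic $\hat M_r(\gamma)$ of [4] is formed from the symmetrized empirical distribution. One replaces its second cumulant $\hat m_2$ by $\gamma$ and computes the resulting $r$th moment. This replacement multiplies the moment generating function by $e^{-(\hat m_2-\gamma)t^2/2}$. Comparing the coefficient of $t^r$ with (5) gives $\hat M_r(\gamma)=\hat F(\hat m_2-\gamma)$. The estimator of [4] is therefore

$$\tilde\sigma^2:=(\hat m_2-\hat\gamma)\,\mathbb 1\left\{\max_jX_j>4\sqrt{(\log n)/r}\right\},\qquad\hat\gamma:=\max\{\gamma\in[0,1]:|\hat F(\hat m_2-\gamma)|\le1+\varepsilon\},$$

where we take $\hat\gamma:=0$ if the set is empty.

**Proposition 4.** *If $r\asymp\log n/\log\log n$ and $r^r/\sqrt n\le\varepsilon\le1$, then $\sup_{\Theta(L)}E_{\mu,\sigma}(|\tilde\sigma^2-\sigma^2|^2)\lesssim r^{-2}$ for all large $n$.*

In [4, Theorem 1], $r\sim\log n/(C^*\log\log n)$ and $\varepsilon=Cr^{C'r}(\log n)/\sqrt n$ with constants $C,C'\ge1$. These choices satisfy the hypotheses for large $n$ whenever $C^*>2C'$, so that theorem follows.

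*Proof.* Put $q:=\frac1n\sum_j\mu_j^2\in[0,1]$ and $\eta:=\hat m_2-\sigma^2-q$, so that $E(\eta^2)\lesssim1/n$. Let $I:=[-2,L^2+2]$. Bounding (5) and its $v$-derivative term by term, as in Proposition 2, gives a constant $K=K(L)\ge1$ with

$$\Big\|\max_I|\hat F-F|\Big\|_2\le\frac{(Kr)^{r/2}}{\sqrt n},\qquad\max_I|F'|\le(Kr)^{r/2}.$$

Hence $D:=\max_I|\hat F-F|+(Kr)^{r/2}|\eta|$ satisfies $P\{D>\varepsilon\}\le E(D^2)/\varepsilon^2\lesssim(K/r)^r\lesssim r^{-2}$.

Suppose $D\le\varepsilon$. Then $|\eta|\le1$, and the mean value theorem gives

$$|\hat F(\hat m_2-\gamma)-F(\sigma^2+q-\gamma)|\le\varepsilon\qquad\text{for all }\gamma\in[0,1].$$

Thus $\gamma=q$ is feasible, $\hat\gamma\ge q$, and $F(\sigma^2+q-\hat\gamma)\le3$. Proposition 1 gives $\hat\gamma-q\le6e/r$. Since $|\hat\gamma-q|\le1$ always, the error $\hat m_2-\hat\gamma-\sigma^2=\eta+q-\hat\gamma$ has mean square $O(r^{-2})$.

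The truncation adds at most $\sigma^4P\{\max_jX_j\le4\sqrt{(\log n)/r}\}$ to the risk. This is $O(r^{-2})$ if $\sigma^2\le25/r$. Otherwise, since $r\le\log n$ for large $n$, the event forces $(X_j-\mu_j)/\sigma\le\sqrt{\log n}$ for every $j$. Its probability is then at most $(1-n^{-1/2+o(1)})^n\le1/n$. □
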